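# How Often Must a Most Specific Sentence Change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized algorithm of Gunopulos, Mannila and Saluja finds a maximal frequent set, or a minimal key, by scanning $n$ attributes in random order. When the threshold is raised or rows are inserted, the theory shrinks and the answer may have to be replaced. We ask how many different answers are unavoidable. Our algorithms see the data only through $Q$ yes/no queries per step, other computation is free, and the sequence of theories does not depend on the random choices. For $Q$ between a fixed power of $n$ and $2^n$, the best algorithm that remembers only its random seed gives between $2^{\Omega(\sqrt{n/\log Q})}$ and $2^{O(\sqrt{n/\log Q}\,\log\log Q)}$ different answers, in expectation on a worst-case sequence. So polynomially many queries can improve on the $2^{\Theta(\sqrt n)}$ answers of the random scan, but cannot improve the exponent $1/2$. Memory does improve it: for polynomial $Q$ of sufficiently large degree, the optimum with memory lies between $2^{\Omega(n^{1/3})}$ and $2^{O(n^{1/3}\log^{2/3}n)}$.

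## 1 Introduction

Many data mining tasks ask for the most specific sentences that satisfy a monotone criterion in a database. Gunopulos, Mannila and Saluja [7] find one such sentence by a simple procedure: order the attributes at random, and add each in turn if the criterion still holds. They apply it to maximal frequent sets and to minimal keys.

In both applications the input varies. The authors of [7] propose using their procedure to choose a range for the frequency threshold. The keys they compute are those of the current instance, and new rows can destroy them. A user who builds an index on a minimal key, or reports a maximal frequent set, would like to replace it rarely. A deterministic algorithm can be forced to give $2^n$ different answers as the theory shrinks. How much can randomization save?

In this paper we answer this question up to logarithmic factors in the exponent. We count yes/no evaluations of the criterion, as in [6], and do not charge for other computation. The sequence of theories is fixed independently of the random choices. The table gives the logarithm of the worst-case expected number of different answers, with $\gamma$ any sufficiently large constant.

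| Algorithm | Queries per step | Lower bound | Upper bound |
|---|---|---|---|
| Procedure of [7], one random permutation | $n$ | $\Omega(\sqrt n)$ | $O(\sqrt n)$ |
| Best algorithm that keeps only its seed | $n^\gamma$ | $\Omega(\sqrt{n/\log n})$ | $O(\sqrt{n/\log n}\,\log\log n)$ |
| Best algorithm with memory | $n^\gamma$ | $\Omega(n^{1/3})$ | $O(n^{1/3}\log^{2/3}n)$ |

The first row is a baseline. Its upper bound is the recurrence of the Random-Facet simplex rule [5, 8, 11], and we claim no novelty for that argument. The other two rows, and their extension to larger query budgets, are our results. They show that no algorithm with polynomially many queries gets by with polynomially many answers, and that forgetting the past costs more than any polynomial.

The algorithm adds attributes in blocks, each chosen from a short list that changes slowly. The version with memory spreads the negative queries of a much more expensive run over many replacements. The lower bounds use a counter made of random covering designs, whose future states are hard to detect from its present state.

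We know of no earlier work on this question. Algorithms for changing data such as [1, 13] maintain all keys or dependencies and aim at fast updates. The closest work in spirit is by Censor-Hillel, Haramaty and Karnin [3]. They show that in a graph the random greedy maximal independent set changes in at most one vertex per update, in expectation. Their algorithm is history independent (cf. [12]), like those in our second row. Without a limit on queries, a standard record argument gives $O(n^2)$ answers (Step 3 of our algorithm), much like the quadratic bound on smoothed Pareto sets [2]. We borrow two ideas from Karp, Upfal and Wigderson's work on parallel search [9]: balancing the size of a random block against the number of extensions it destroys, and hiding layers of an independence system by random permutations. The analysis of our short lists follows that of bottom-$k$ sketches [4].

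Section 2 defines the problem and treats the baseline. Section 3 gives the algorithm without memory, and Section 4 the algorithm with memory. Section 5 proves the lower bounds. Section 6 applies the results to frequent sets and keys, and Section 7 lists what remains open.

## 2 Theory extraction from changing data

Let $R$ be a set of $n\ge2$ attributes. A *theory* is a nonempty family $K$ of subsets of $R$ that is closed under taking subsets. Its most specific sentences are its maximal sets. A *query* asks whether a given set is in $K$. A *shrinking sequence* is a sequence of theories $K_1\supseteq\dots\supseteq K_T$. It contains at most $2^n$ different theories. We write $\log$ for $\log_2$.

We consider two kinds of algorithms. Both draw a random seed once, at the start, and both must always answer correctly.

- A *selector* makes at most $Q$ queries to a theory and returns one of its maximal sets. On a sequence it is run separately on each $K_t$, with the same seed.
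- An *online algorithm* makes at most $Q$ queries to $K_t$ at step $t$ and returns a maximal set of $K_t$. It may remember everything it has seen.

The *instability* of an algorithm is the largest expected number of different answers that it gives on a shrinking sequence. Let $\mathrm{Sel}(n,Q)$ and $\mathrm{Onl}(n,Q)$ be the infimum of the instability over selectors and over online algorithms, respectively.

**Problem 1** *Determine $\mathrm{Sel}(n,Q)$ and $\mathrm{Onl}(n,Q)$.*

A maximal set stays maximal for as long as it stays in the theory. An online algorithm can therefore keep its answer until that answer leaves, and then counting different answers is the same as counting replacements. Randomness is necessary: starting from $2^R$ and repeatedly deleting the current answer forces a deterministic algorithm to return all $2^n$ sets.

The procedure *A_Random_MFS* of [7], with its permutation as the seed, is a selector with $Q=n$.

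**Proposition 2** *The instability of A_Random_MFS is $2^{\Theta(\sqrt n)}$.*

**Proof:** Let $f_n$ be the instability on $n$ attributes, with $f_0=1$. Number the attributes $A_1,\dots,A_n$ so that $\{A_i\}$ stays in the theory at least as long as $\{A_{i+1}\}$. Suppose the permutation starts with $A_i$. While $\{A_i\}\in K_t$, the procedure takes $A_i$ and works on a shrinking sequence over the other $n-1$ attributes. Afterwards only $A_1,\dots,A_{i-1}$ can be taken. Hence
$$f_n\le f_{n-1}+\frac1n\sum_{i=0}^{n-1}f_i .$$
The numbers $\sum_k\binom nk/k!$ satisfy this recurrence with equality. So $f_n\le\sum_k n^k/(k!)^2\le e^{2\sqrt n}$.

For the lower bound let $d=\lfloor\sqrt{n/2}\rfloor$. For each $0\le i<d$ give $2d$ attributes weight $2^i$, and give the rest weight 0. Consider the theories $\{X:\text{weight}(X)\le C\}$ for $C=2^d-1,\dots,0$. Suppose the permutation has a subsequence with weights $2^{d-1},\dots,2,1$. Once its member of weight $2^i$ has been considered, the unused capacity is below $2^i$. The answer then has weight exactly $C$, so there are $2^d$ different answers.

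To generate the permutation, place the attributes independently and uniformly on a circle of length 1 and read them from a fixed origin. Walk from the origin to the next attribute of weight $2^{d-1}$, then to the next of weight $2^{d-2}$, and so on. The walk has expected length $d/(2d+1)$. With probability at least $1/2$ it is shorter than 1, and then the subsequence exists. □

## 3 A randomized algorithm with few different answers

Fix an integer $\lambda$ with $\max\{2,\log n\}\le\lambda\le n$. For $X\in K$ let
$$\mathrm{Ext}(X)=\{A\in R\setminus X: X\cup\{A\}\in K\}.$$
The *class* of $X$ is $\lceil\sqrt{|\mathrm{Ext}(X)|/\lambda}\,\rceil$. Thus $X$ has class at most $c$ iff $|\mathrm{Ext}(X)|\le\lambda c^2$. If $Y$ is disjoint from $X$ and $X\cup Y\in K$, then $Y\subseteq\mathrm{Ext}(X)$ and $\mathrm{Ext}(X\cup Y)\subseteq\mathrm{Ext}(X)\setminus Y$. Also, $\mathrm{Ext}(X)$ shrinks when $K$ does.

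The algorithm repeatedly moves from a set to a superset of lower class. Over a whole sequence, we want only $\lambda^{O(1)}$ different moves for each class lost. We therefore allow a loss of one class only at a few block sizes. At all other sizes we demand a loss of $\lambda$ classes.

For a class $c\ge8$ put
$$g=\max\{1,\lfloor c/(4\lambda)\rfloor\},\qquad s=g\lceil2\lambda c/g\rceil .$$
Since $c/(8\lambda)\le g\le c$ and $c\ge 8$, we have
$$2\lambda c\le s\le3\lambda c\le\tfrac12\lambda(c-1)^2,\qquad s/g\le16\lambda^2. \tag{1}$$
Call a size $j\in\{1,\dots,s\}$ a *checkpoint* if $g$ divides $j$. Define a target class $c_j$ and a width $w_j$ by
$$(c_j,w_j)=\begin{cases}(c-1,\ 64\lambda)&\text{if $j$ is a checkpoint,}\\ (c-\lambda,\ 64\lambda g)&\text{otherwise.}\end{cases}$$
The second case occurs only if $g\ge2$, and then $c\ge8\lambda$. Finally, let $M_j=2\lambda w_j$ and $L_j=2^{16\lambda}M_j$.

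The seed of an attempt consists of an independent, uniformly random linear order $<_X$ on the subsets of $R$, for every $X\subseteq R$.

**Algorithm Attempt** Find a maximal set of $K$, or fail.

1. $X:=\emptyset$.
2. Compute $\mathrm{Ext}(X)$ and the class $c$ of $X$.
3. If $c\le7$, go through the subsets $Y$ of $\mathrm{Ext}(X)$ by decreasing size, breaking ties by $<_X$. Return the first $X\cup Y$ that is in $K$.
4. For $j=1$ to $s$:
   - (a) Go through the $j$-subsets $Y$ of $\mathrm{Ext}(X)$ in the order $<_X$, asking whether $X\cup Y\in K$. Stop after $L_j$ queries, after $M_j$ positive answers, or when no subset is left. The sets $Y$ with a positive answer are the *candidates*.
   - (b) Compute the class of $X\cup Y$ for each candidate. If one of these classes is at most $c_j$, set $X:=X\cup Y$ for the first such $Y$ and go to Step 2.
5. Fail.

A set returned in Step 3 is a largest superset of $X$ in $K$, so it is maximal. We first show that Step 4 has a good size to try.

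**Lemma 3** *Let $X\in K$ have class $c\ge8$. For a uniformly random $j$-subset $Y$ of $\mathrm{Ext}(X)$, let $q_j$ be the probability that $X\cup Y\in K$. Let $\alpha_j$ be the probability that $X\cup Y$ is in $K$ and has class at most $c_j$. Then for some $j\in\{1,\dots,s\}$,*
$$\alpha_j\ge q_j/w_j\qquad\text{and}\qquad\alpha_j\ge2^{-16\lambda}/w_j .$$

**Proof:** Order $\mathrm{Ext}(X)$ at random, and let $X_j$ be $X$ together with the first $j$ attributes. Call $X_j$ *high* if it is in $K$ and has class $c$, and *low* if it is in $K$ and has smaller class. Let $h_j$ be the probability that $X_j$ is high. Then $h_0=q_0=1$, both $h_j$ and $q_j$ are nonincreasing, and $q_j=h_j+\alpha_j$ at checkpoints. Also $h_s=0$, because $\lambda c^2-s\le\lambda(c-1)^2$.

Suppose $X_j\in K$ has class greater than $c-k$, where $k\le c$. It has more than $\lambda(c-k)^2$ extensions, and the next attribute is uniform among at most $\lambda c^2$. Hence, given $X_j$,
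$$\Pr[X_{j+1}\notin K]\le 1-(1-k/c)^2\le2k/c. \tag{2}$$

Call $i\in\{0,g,\dots,s-g\}$ *good* if $\alpha_j\ge q_i/w_j$ for some $j$ with $i<j\le i+g$. Put $x=2g/c+1/(8\lambda)$, and note that $x\le1/2$. We claim:

> If $i$ is not good and $h_i\ge q_i/2$, then $h_{i+g}\ge(1-x)h_i$ and $h_{i+g}\ge q_{i+g}/2$.

Let $E$ be the event that $X_i$ is high and $X_j$ is low for some $j\in(i,i+g]$. After the first such $j$, at most $g-1$ steps remain until $i+g$. Given $E$, the probability that one of these steps leaves $K$ from a set of class greater than $c-\lambda$ is at most $(g-1)\,2\lambda/c\le1/2$, by (2). If this does not happen, then either $X_{i+g}$ is low, or some $X_j\in K$ with $i<j<i+g$ has class at most $c-\lambda$. Since $i$ is not good,
$$\tfrac12\Pr[E]\le\sum_{j=i+1}^{i+g}\alpha_j\le\frac{q_i}{64\lambda}+\frac{(g-1)q_i}{64\lambda g}\le\frac{h_i}{16\lambda}.$$
Outside $E$, a high $X_i$ can stop being high by step $i+g$ only by leaving $K$ directly from a high set. By (2) this has probability at most $(2g/c)h_i$. So $h_{i+g}\ge(1-x)h_i$. In particular $h_{i+g}\ge q_i/4\ge\alpha_{i+g}$, and the claim follows.

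If no $i$ were good, the claim would give $h_s>0$. So let $i$ be the first good value. We have $1-x\ge4^{-x}$, and by (1), $xs/g\le6\lambda+2\lambda$. The claim therefore gives $q_i\ge h_i\ge2^{-16\lambda}$. The size $j$ that makes $i$ good has $q_j\le q_i$, so it satisfies both inequalities. □

**Lemma 4** *For every theory, Attempt fails with probability at most $1/2$.*

**Proof:** The set $X$ grows at each move, so the order $<_X$ is independent of the run that led to $X$. Take $j$ from Lemma 3. Let $Y$ be the $<_X$-first $j$-subset of $\mathrm{Ext}(X)$ for which $X\cup Y$ is in $K$ and has class at most $c_j$.

The probability that $Y$ is not among the first $L_j$ of the $j$-subsets is at most $(1-\alpha_j)^{L_j}\le e^{-2\lambda}$. The probability that it is not among the first $M_j$ with a positive answer is at most $(1-1/w_j)^{M_j}\le e^{-2\lambda}$. If neither event occurs, Step 4 makes a move. Step 4 is executed at most $n\le2^\lambda$ times, and $2^\lambda\cdot2e^{-2\lambda}\le1/2$. □

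Now fix a shrinking sequence, and run Attempt on all its theories with the same seed.

**Lemma 5** *Fix $X$, a class $c\ge8$ and a size $j\le s$. Consider Step 4(a) for $X$ and $j$ on all those $K_t$ that contain $X$ and in which $X$ has class $c$. The expected number of different candidates is at most $144\lambda^2w_j$.*

**Proof:** Let $P\supseteq P'$ be the first and last values of $\mathrm{Ext}(X)$ in these theories. Put $N=\binom{|P|}j$ and $N'=\binom{|P'|}j$. We have $|P|-|P'|\le2\lambda c$, and by (1), $|P'|-s\ge\lambda(c-1)^2/2\ge\lambda c^2/4$. Hence
$$N/N'\le(1+8/c)^{s}\le e^{24\lambda}.$$

List the $j$-subsets of $P$ as $Y_1,\dots,Y_N$, so that $X\cup Y_r$ stays in the theory at least as long as $X\cup Y_{r+1}$. Suppose $Y_r$ is a candidate at some step. Then two things hold.

- The sets $X\cup Y_1,\dots,X\cup Y_r$ are all in the theory at that step, so $Y_r$ is among the first $M_j$ of $Y_1,\dots,Y_r$ under $<_X$. This has probability at most $M_j/r$.
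- Fewer than $L_j$ of the $j$-subsets of $P'$ precede $Y_r$ under $<_X$. This has probability at most $L_j/N'$.

Put $\rho=2^{-16\lambda}N'$, so that $L_j/N'=M_j/\rho$. The expected number of different candidates is at most
$$M_j\sum_{r=1}^N\min\Big\{\frac1r,\frac1\rho\Big\}\le M_j\sum_{r=1}^N\frac2{r+\rho}\le2M_j\ln\Big(1+\frac N\rho\Big)\le72\lambda M_j .$$
This equals $144\lambda^2w_j$. □

Say that an attempt *visits* the values taken by $X$ and the set it returns.

**Lemma 6** *Over the whole sequence, Attempt visits $2^{O(\sqrt{n/\lambda}\,\log\lambda)}$ different sets in expectation.*

**Proof:** Let $V(X,c)$ be the collection of sets visited when Attempt is started at $X$, over all $K_t$ that contain $X$ and in which $X$ has class at most $c$. Let $v(c)=\max_X\mathbf E|V(X,c)|$, and put $\kappa=2^{18}\lambda^5$.

First consider Step 3 at $X$. All the sets $Y$ it examines lie in one set of at most $49\lambda$ attributes, the value of $\mathrm{Ext}(X)$ when the class of $X$ is first at most 7. List the subsets of each size as in Lemma 5. The $r$-th can be chosen only if it precedes the earlier ones under $<_X$, which has probability $1/r$. So Step 3 returns at most $(1+49\lambda)^2\le\kappa-1$ different sets in expectation.

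Now consider Step 4 when $X$ has class $c'$. By Lemma 5 and (1), the checkpoints yield at most $16\lambda^2\cdot144\lambda^2\cdot64\lambda\le\kappa$ different candidates in expectation. The other sizes yield at most $\kappa4^\lambda$, since $s,g\le n\le2^\lambda$.

The candidates depend only on $<_X$. The collection $V(X\cup Y,\cdot)$ depends only on the orders attached to proper supersets of $X$, so the two are independent. Therefore
$$v(c)\le\kappa+\sum_{c'=8}^{c}\big(\kappa\,v(c'-1)+\kappa4^\lambda\,v(c'-\lambda)\big),$$
where the last term is present only for $c'\ge8\lambda$.

Let $\beta=8\kappa$. Then $4^\lambda\le\beta^{\lambda-1}$, and induction gives
$$v(c)\le\kappa+2\kappa\sum_{c'\le c}\beta^{c'}\le\kappa+4\kappa\beta^c\le\beta^{c+1}.$$
The empty set has class at most $\lceil\sqrt{n/\lambda}\,\rceil$, which proves the lemma. □

**Algorithm Stable_MSS** Find a maximal set of $K$.

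1. Run Attempt $n+1$ times, with independent seeds. Return the first set obtained.
2. If all attempts fail, return the maximal set found by scanning the attributes greedily in a fixed order.

**Theorem 7** *For every integer $\lambda$ with $\max\{2,\log n\}\le\lambda\le n$, Stable_MSS is a selector with the following properties. The implied constants are absolute.*

1. *It makes $2^{O(\lambda)}$ queries, of which only $n^{O(1)}$ have a positive answer.*
2. *Its instability is $2^{O(\sqrt{n/\lambda}\,\log\lambda)}$.*
3. *Over any shrinking sequence it queries $2^{O(\lambda+\sqrt{n/\lambda}\,\log\lambda)}$ different sets in expectation.*

**Proof:** Step 3 of Attempt makes at most $2^{49\lambda}$ queries and gets one positive answer. Each size in Step 4 takes at most $L_j+nM_j=2^{O(\lambda)}$ queries, of which at most $(n+1)M_j=n^{O(1)}$ are positive. There are at most $n$ sizes per move, $n$ moves per attempt, and $n+1$ attempts. This proves (1).

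By Lemma 4, all attempts fail on a given theory with probability at most $2^{-n-1}$. So the expected number of different theories in the sequence on which the fallback is used is at most $1/2$. Every other answer is visited by one of the attempts. Lemma 6 now gives (2), because $\log n=O(\sqrt{n/\lambda}\,\log\lambda)$ for $2\le\lambda\le n$.

For (3), fix an attempt and a set $X$ that it visits. Along the sequence, $\mathrm{Ext}(X)$ takes at most $n+1$ values. Given that value and $<_X$, all queries made at $X$ belong to a fixed family of $2^{O(\lambda)}$ sets. This family consists of the sets that Steps 2, 3 and 4(a) can reach, and the one-attribute extensions of those of Step 4(a). Multiplying by the number of visited sets, and adding $n$ queries for each fallback, gives (3). □

## 4 Maintaining a maximal set using the randomized algorithm

Almost all the queries of Stable_MSS have a negative answer, and in a shrinking sequence a negative answer stays valid. An online algorithm can therefore use a large $\lambda$ and collect these answers one at a time.

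**Algorithm Maintain_MSS** Draw a seed for Stable_MSS and set $Z:=\emptyset$. At step $t$:

1. If $t>1$ and the previous answer is in $K_t$, return it.
2. Otherwise simulate Stable_MSS on $K_t$. Answer "no" to queries in $Z$ without consulting the data, and pass all other queries to $K_t$.
3. If $K_t$ answers "no" to a query, add that set to $Z$ and abandon the simulation. Return the maximal set found by a greedy scan in a fixed order.
4. If the simulation finishes, return its answer.

**Theorem 8** *For $\lambda=\lceil n^{1/3}\log^{2/3}n\rceil$ and large $n$, Maintain_MSS has instability $2^{O(n^{1/3}\log^{2/3}n)}$. It makes one query at a step where it keeps its answer, and $n^{O(1)}$ queries at any other step.*

**Proof:** Every set in $Z$ is outside the current theory, so the simulation is an initial part of the true run of Stable_MSS on $K_t$. It passes on at most one query with a negative answer. By Theorem 7(1) it passes on $n^{O(1)}$ queries with a positive answer.

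Each execution of Step 3 puts a new set into $Z$, and that set is one that Stable_MSS queries on some $K_t$. Each execution of Step 4 returns an answer of Stable_MSS. This answer differs from all earlier answers, since those have left the theory. By Theorem 7(2) and (3), the expected number of executions of Steps 3 and 4 is $2^{O(\lambda+\sqrt{n/\lambda}\,\log\lambda)}$. Our choice of $\lambda$ gives the stated bound. □

## 5 Hardness of keeping the answer stable

We construct a random shrinking sequence in which the maximal sets that an algorithm can find disappear at the next step. Fix an integer $d$ with $1\le d\le n/2$, and put
$$b=\lfloor n/(2d)\rfloor\ge n/(4d),\qquad T=\binom{2d}{d},\qquad\eta=2n\,e^{-n/(16d^2)} .$$
The building block is a random covering design.

**Lemma 9** *For each $x\in\{0,\dots,d\}$ there is a random theory $H$ with the following properties.*

- *(a) $H$ always contains all sets of size at most $xb$.*
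- *(b) All maximal sets of $H$ have size $n-b$.*
- *(c) Every fixed set of size at least $(x+1)b$ belongs to $H$ with probability at most $\eta$.*

**Proof:** Let $p(k)$ be the probability that a uniformly random $b$-set misses a given $k$-set. Then $p(xb)>0$, and $p(k+1)\le(1-b/n)\,p(k)$.

Choose $\lceil n/p(xb)\rceil$ random $b$-sets independently. The probability that some set of size at most $xb$ meets all of them is at most $2^ne^{-n}<1$. So we can fix a family $\mathcal C$ of at most $2n/p(xb)$ sets of size $b$ such that every set of size at most $xb$ misses one of them.

Apply a uniformly random permutation of $R$ to $\mathcal C$, and let $H$ consist of the sets that miss some member of the permuted family. Properties (a) and (b) are immediate. For $|X|\ge(x+1)b$,
$$\Pr[X\in H]\le|\mathcal C|\,p(|X|)\le2n(1-b/n)^b\le2n\,e^{-b^2/n}\le\eta. \qquad □$$

A *word* is a nondecreasing sequence of between 1 and $d$ letters from $\{0,\dots,d\}$. For every word $w$, independently, let $H_w$ be the theory of Lemma 9 with $x$ equal to the last letter of $w$. There are $T$ words of length $d$. List them in decreasing lexicographic order as $u^1,\dots,u^T$, and define
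$$G_t=\bigcap_{w\text{ a prefix of }u^t}H_w,\qquad K_t=G_t\cup G_{t+1}\cup\dots\cup G_T,\qquad K_{T+1}=\emptyset .$$
Then $K_1,\dots,K_T$ is a shrinking sequence.

For $u=u^t$, with the convention $u_0=0$, let
$$W_t=\{u_1\cdots u_{i-1}x:\ 1\le i\le d,\ \ u_{i-1}\le x<u_i\}.$$
Then $|W_t|=u_d\le d$. Each of $u^{t+1},\dots,u^T$ has a prefix in $W_t$, and none of $u^1,\dots,u^t$ does. So the theories $H_w$ with $w\in W_t$ are independent of $(G_1,\dots,G_t)$.

Say that a set $X$ *exposes step $t$* if, for some $w\in W_t$ with last letter $x$, we have $X\in H_w$ and $|X|\ge(x+1)b$. By Lemma 9(c), a set computed from $G_1,\dots,G_t$ and an independent seed exposes step $t$ with probability at most $d\eta$.

**Lemma 10** *Suppose $X$ does not expose step $t$. Then*

1. *$X\in K_t$ iff $X\in G_t$;*
2. *if $X$ is maximal in $K_t$, then $X\notin K_{t+1}$.*

**Proof:** Write $u=u^t$. Both statements are clear if $X\notin K_{t+1}$. So suppose $X\in G_{t'}$ for some $t'>t$, and let $w=u_1\cdots u_{i-1}x$ be the prefix of $u^{t'}$ in $W_t$. Then $X\in H_w$. As $X$ does not expose step $t$,
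$$|X|<(x+1)b\le u_ib\le n/2 .$$

For $k\ge i$ we have $u_k\ge u_i$, so $X\in H_{u_1\cdots u_k}$ by Lemma 9(a). For $k<i$ the word $u_1\cdots u_k$ is a prefix of $u^{t'}$, so again $X\in H_{u_1\cdots u_k}$. Hence $X\in G_t$, which proves (1).

By Lemma 9(b), $X$ lies in an intersection of $d$ sets of size $n-b$, one from each of the theories that define $G_t$. This intersection belongs to $G_t$ and has at least $n-db\ge n/2$ attributes. So $X$ is not maximal in $K_t$, which proves (2). □

**Theorem 11** *Let $d$, $T$ and $\eta$ be as above.*

1. *If $(Q+1)d\eta\le1/2$, then $\mathrm{Sel}(n,Q)\ge T/2$.*
2. *If $T(Q+1)d\eta\le1/2$, then $\mathrm{Onl}(n,Q)\ge T/2$. This holds even if the queries at step $t$ may be put to any of $K_1,\dots,K_t$.*

**Proof:** Let $F_t$ be the answer at step $t$. Answers with $F_t\in K_t\setminus K_{t+1}$ are pairwise different. It suffices to show that the expected number of such $t$ is at least $T/2$, over both the seed and the random sequence. Some fixed sequence then does at least as well.

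(1) Run the selector on $G_t$. With probability at least $1-(Q+1)d\eta\ge1/2$, neither its queries nor its answer expose step $t$. In that case its run on $K_t$ is the same, by Lemma 10(1), and $F_t\notin K_{t+1}$, by Lemma 10(2). Now sum over $t$.

(2) Define a simulated run, in which a query made at step $t$ about $K_{t'}$, $t'\le t$, is answered according to $G_{t'}\cup\dots\cup G_t$. These replies need not fit any shrinking sequence. If they do not, let the algorithm continue in some fixed way, with at most $Q$ queries per step.

The simulated queries and answer at step $t$ depend only on the seed and on $G_1,\dots,G_t$. So with probability at least $1-T(Q+1)d\eta\ge1/2$, for every $t$ none of them exposes step $t$. Assume this event. Since $K_{t'}=G_{t'}\cup\dots\cup G_{t-1}\cup K_t$, Lemma 10(1) shows, query by query, that the real and simulated runs agree. By Lemma 10(2), $F_t\notin K_{t+1}$ for all $t$. □

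We can now answer Problem 1.

**Theorem 12** *There is a constant $\gamma$ such that, for large $n$ and $n^\gamma\le Q\le2^n$,*
$$\Omega\Big(\sqrt{\tfrac n{\log Q}}\Big)\ \le\ \log\mathrm{Sel}(n,Q)\ \le\ O\Big(\sqrt{\tfrac n{\log Q}}\,\log\log Q\Big)$$
*and*
$$\Omega\Big(\min\Big\{n^{1/3},\sqrt{\tfrac n{\log Q}}\Big\}\Big)\ \le\ \log\mathrm{Onl}(n,Q)\ \le\ O\Big(\min\Big\{n^{1/3}\log^{2/3}n,\ \sqrt{\tfrac n{\log Q}}\,\log\log Q\Big\}\Big).$$
*The lower bounds hold for all $Q$ with $n\le Q\le2^n$.*

**Proof:** Let $\gamma_0\ge1$ be a constant such that Stable_MSS makes at most $2^{\gamma_0\lambda}$ queries. Take $\gamma\ge2\gamma_0$, large enough for the query bound of Theorem 8. Theorem 7 with $\lambda=\lfloor(\log Q)/\gamma_0\rfloor$ gives the first upper bound. Every selector is an online algorithm, so this and Theorem 8 give the second.

For the lower bounds, note that $2^d\le T\le4^d$, and that $4nd(Q+1)\le Q^6$ when $Q\ge n$. So the hypothesis of Theorem 11(1) holds if $n/(16d^2)\ge6\ln Q$. That of Theorem 11(2) holds if $n/(16d^2)\ge6\ln Q+2d$. Take, respectively,
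$$d=\Big\lfloor\sqrt{\tfrac n{96\ln Q}}\Big\rfloor\qquad\text{and}\qquad d=\Big\lfloor\min\Big\{\sqrt{\tfrac n{192\ln Q}},\ \tfrac{n^{1/3}}4\Big\}\Big\rfloor .$$
This gives instability at least $2^{d-1}$. If $d\le1$, we use instead that the sequence $2^R,\{\emptyset\}$ forces two answers. □

## 6 Stable maximal frequent sets and minimal keys

We return to the two applications of [7]. The $\sigma$-frequent sets of a 0/1 relation form a theory that shrinks as $\sigma$ grows. An *anti-key* is the complement of a key. The anti-keys of a relation form a theory that shrinks as rows are inserted, and its maximal sets are the complements of the minimal keys. So the upper bounds apply to both problems. The next lemma shows that the lower bounds do too. Its second part is the usual construction of an Armstrong relation [10].

**Lemma 13** *Every shrinking sequence $K_1,\dots,K_T$ arises*

1. *as the frequent sets of one 0/1 relation at $T$ increasing thresholds, and*
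2. *as the anti-keys of a relation into which rows are inserted in $T$ batches, with fewer than $2^{n+1}$ rows in total.*

**Proof:** (1) Let $\tau(X)$ be the last $t$ with $X\in K_t$, or 0 if there is none, and put $B=2^{n+1}$. For each $X\subseteq R$ take $B^{\tau(X)}$ rows that have 1 exactly on $X$. The function $\tau$ does not increase on supersets, so the frequency of $X$ lies between $B^{\tau(X)}$ and $2^nB^{\tau(X)}$. Hence $X\in K_t$ iff its frequency is at least $B^t$.

(2) A set is an anti-key iff it does not contain the set of attributes on which some two rows differ. Put $K_0=2^R$. In batch $t$, for each $X\in K_{t-1}\setminus K_t$, insert two rows that differ exactly on $X$ and use values that occur nowhere else. Rows from different pairs differ on all of $R$. This excludes only $R$, which has left the theory as soon as any pair is present. So after batch $t$ the anti-keys are exactly the members of $K_t$. □

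**Corollary 14** *The bounds of Theorem 12 hold for choosing a maximal frequent set as the threshold rises, and for choosing a minimal key as batches of rows are inserted. Here the relation is accessed only through $Q$ tests per threshold or batch, each asking whether a given set is frequent or is a key.*

The restriction to yes/no tests matters. Given exact frequencies in a fixed relation, one can build a chain of sets by always adding the attribute that keeps the frequency highest. At every threshold, the last frequent set of this chain is maximal, so $n+1$ answers suffice.

## 7 Discussion

With polynomially many yes/no queries, of sufficiently large degree, the number of answers needed for a shrinking theory is $2^{n^{1/2+o(1)}}$ without memory and $2^{n^{1/3+o(1)}}$ with memory. The random scan of [7] thus has the best possible exponent among algorithms that keep only a seed, although it is not optimal.

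These are results about queries. Stable_MSS has an exponentially long seed and large constants, and we make no claim about its running time. The hard relations in Section 6 are very large, and the lower bounds say nothing about algorithms that read all their rows.

Three questions remain. The first is to close the gaps in the exponent in Theorem 12, which are $\log\log Q$ for selectors and $\log^{2/3}n$ for online algorithms with polynomially many queries. The second is whether the upper bounds can be reached in polynomial time per step. The third is how much exact frequencies help when rows are deleted over time, so that future frequencies are unknown.

## References

1. Z. Abedjan, J.-A. Quiané-Ruiz, and F. Naumann. Detecting unique column combinations on dynamic data. In *Proceedings of ICDE*, 2014.
2. R. Beier, H. Röglin, and B. Vöcking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In *Proceedings of IPCO*, 2007.
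3. K. Censor-Hillel, E. Haramaty, and Z. Karnin. Optimal dynamic distributed MIS. In *Proceedings of PODC*, 2016. arXiv:1507.04330.
4. E. Cohen and H. Kaplan. Summarizing data using bottom-k sketches. In *Proceedings of PODC*, 2007.
5. B. Gärtner. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures & Algorithms*, 20(3), 2002.
6. D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen, and R. S. Sharma. Discovering all most specific sentences. *ACM Transactions on Database Systems*, 28(2), 2003.
7. D. Gunopulos, H. Mannila, and S. Saluja. Discovering all most specific sentences by randomized algorithms. In *Proceedings of ICDT*, 1997.
8. G. Kalai. A subexponential randomized simplex algorithm. In *Proceedings of STOC*, 1992.
9. R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2), 1988.
10. H. Mannila and K.-J. Räihä. Design by example: An application of Armstrong relations. *Journal of Computer and System Sciences*, 33(2), 1986.
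11. J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.
12. M. Naor and V. Teague. Anti-persistence: History independent data structures. In *Proceedings of STOC*, 2001.
13. P. Schirmer, T. Papenbrock, S. Kruse, D. Hempfing, T. Meyer, D. Neuschäfer-Rube, and F. Naumann. DynFD: Functional dependency discovery in dynamic datasets. In *Proceedings of EDBT*, 2019.
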